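# The Parallel Complexity of Positive Linear Programming on Tridiagonal Matrices and Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Trevisan and Xhafa proved that exactly solving Positive Linear Programming (PLP) is P-complete. We show that it remains P-complete when the constraint matrix is tridiagonal with entries in $\{0,1,2,3\}$ and the constraint and cost vectors have integer entries at most 14, the decision threshold being given in binary. We then classify the packing problems whose graph, in which two variables are adjacent if they share a constraint, lies in a fixed minor-closed class. Exact solution is P-complete if the class contains all paths of triangles, and is in NC otherwise. If the class misses a planar graph, there is a fully NC approximation scheme, with time polynomial in $\log N$ and $\log 1/\epsilon$ on inputs of size $N$. If it contains all planar graphs, there is no such scheme unless every problem in P can be solved in polylogarithmic space.

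## 1 Introduction

Linear Programming (LP) is P-complete [8], so it has no fast parallel algorithm unless P=NC. Positive Linear Programming (PLP) is the case $\max\{\mathbf c^T\mathbf x: A\mathbf x\le \mathbf b,\ \mathbf x\ge 0\}$ with non-negative $A,\mathbf b,\mathbf c$ (*packing*), together with its dual (*covering*). Luby and Nisan [18] approximate PLP within $1+\epsilon$ in parallel time polynomial in $1/\epsilon$ and $\log N$. Diakonikolas and Kornowski [7] recently made the dependence on $1/\epsilon$ nearly linear. Trevisan and Xhafa [24] proved that the exact problem is P-complete, and asked whether a polynomial dependence on $\log 1/\epsilon$ is possible. An algorithm achieving this is called a fully NC approximation scheme (FNCAS).

Several restricted forms of LP are known to be hard. Lueker, Megiddo and Ramachandran [19] proved P-completeness with two variables per inequality and a general objective. Průša and Werner [22] reduced general LP to the relaxations of set cover and set packing. Like the reduction of [24], these copy the structure of the input into the matrix, and do not bound its treewidth. On the algorithmic side, Cslovjecsek et al. [5, 6] solve programs of bounded treedepth in polylogarithmic parallel time. Bounded treedepth excludes long paths, and hence even bidiagonal matrices. Programs of small treewidth have a nearly linear sequential algorithm [9], and general interior point methods give parallel time about the square root of the dimension per bit of accuracy [17].

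In this paper we show that PLP is P-complete for *tridiagonal* matrices, with two non-zero entries per row and with $A,\mathbf b,\mathbf c$ bounded by small constants (Theorem 5). The same follows for $0/1$ matrices with $\mathbf b=\mathbf c=\mathbf 1$ whose rows have their ones within windows of constant length. We then determine which minor-closed restrictions on the graph of the program allow exact solution in NC, and which allow an FNCAS:

| The class | Exact solution | FNCAS |
|---|---|---|
| misses some triangle-path | in NC | yes |
| contains all triangle-paths, misses some planar graph | P-complete | yes |
| contains all planar graphs | P-complete | no, unless P $\subseteq$ polyL |

Here polyL is polylogarithmic space, and the exponents of the algorithms depend on the class. The first line includes bidiagonal matrices, forests, bounded feedback vertex number and bounded treedepth. It needs positivity: with coefficients of both signs, paths are already P-complete (Remark 3).

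Our reduction keeps the whole circuit in the digits of one number, an idea used by Karloff and Ruzzo [16] for the iterated mod problem. It updates this number by absolute values, which are relaxed to pairs of inequalities as in [1]. A telescoping sum of squares predicts the optimum without evaluating the circuit, and scalings by 2 and 3 remove the long constants. The exact algorithm combines Megiddo's parametric search [20] with a recurrence for derivatives on trees, and uses a structure theorem of Bougeret, Jansen and Sau [4].

For bounded treewidth, discretizing the variables, as in [2], costs a power of $1/\epsilon$ in work. We avoid this by using a coarse grid repeatedly, rescaled each time by the current slacks as in interior point methods. The planar lower bound lays out on a grid the standard low-degree technique of interactive proofs [10, 11]. Kalai, Raz and Regev [15] earlier used proof systems to study the space complexity of approximate LP.

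### Preliminaries

An instance $(A,\mathbf b,\mathbf c)$ is in packing form, with $m$ rows, $n$ columns and rational entries of total length $N$. The decision version asks whether the optimum is at least a rational $d$, given in binary. A zero column can be deleted or makes the program unbounded, so our algorithms assume there is none. An FNCAS finds a feasible solution of value at least $1-\epsilon$ times the optimum, in time polynomial in $\log N$ and $\log 1/\epsilon$, with $N^{O(1)}$ processors.

We use the Circuit Value Problem (CVP) for two-input `NOR` gates $g_1,\dots,g_M$, whose inputs are constants or earlier gates and whose output is $g_M$. It is P-complete [12]. Iterated sums, iterated products and division are in logarithmic space [14].

The *graph* of an instance has a vertex for each variable, and joins two variables that occur in a common row. PLP($\mathcal G$) is PLP on instances whose graph is promised to lie in $\mathcal G$. A *triangle-path* is a sequence of disjoint triangles, each joined to the next by one edge, these edges being pairwise disjoint.

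A *tree of bridges* of a graph is a subtree, possibly a single vertex, all of whose edges are bridges. The *bridge-depth* is 0 for the empty graph, and is the maximum over the components for a disconnected graph. For a connected graph $G$ it is one plus the least bridge-depth of $G-V(F)$ over the trees of bridges $F$. A maximal $F$ attains this minimum [4, Proposition 3.2].

**Fact 1** *A minor-closed class that misses a triangle-path has bounded bridge-depth. One that misses a planar graph has bounded treewidth.*

**Proof:** The second statement is from [23]. By [4, Section 4], a graph whose bridge-depth is large enough in terms of $t$ has disjoint connected vertex sets $S_1,\dots,S_{2t}$ with at least two edges between consecutive sets. Thus $S_{2i-1}\cup S_{2i}$ contains a cycle meeting both sets. Join the $i$th cycle to the next by a shortest path in $S_{2i}\cup S_{2i+1}$. Contracting gives a triangle-path with $t$ triangles. □

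## 2 The P-completeness of Tridiagonal Packing Problems

We first reduce CVP to a recurrence on one number. Given $a_0,\dots,a_T$, let

$$u_0=a_0,\qquad u_k=a_k-|u_{k-1}|\quad(1\le k\le T).$$

**Lemma 2** *From a circuit one can compute in logarithmic space a polynomially bounded $p\ge1$ and multiples $a_0,\dots,a_T\in[0,1)$ of $2^{-p}$ such that $|u_T|=2^{1-p}$ if the output is 1, and $u_T=0$ otherwise. Moreover, $|u_k|\le1$ for all $k$.*

**Proof:** We work with integers and scale at the end. Two consecutive terms equal to $D/2$ take $R=|u_k|$ to

$$S_D(R)=\bigl|D/2-|D/2-R|\bigr|=|u_{k+2}|.$$

We have $S_D(R)=R$ for $0\le R\le D/2$, and $S_D(R)=R-D$ for $R\ge D$.

Add a position $M+1$ with one incoming wire, from $g_M$. Let $W_j=2\cdot5^{M+1-j}$, so that $2\sum_{i>j}W_i<W_j/2$. Let $\Delta_j$ be the sum of $W_i$ over all wires from $g_j$ to a position $i$. For $j=1,\dots,M$ we apply $S_{W_j+\Delta_j}$ and then $S_{W_j}$.

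The invariant before step $j$ is $R=\sum_{i\ge j}r_iW_i$. Here $r_i\le2$ counts the wires into $i$ that come neither from the constant 0 nor from a false gate among $g_1,\dots,g_{j-1}$. The case $j=1$ defines $a_0$.

If $r_j=0$, then $g_j$ is true and $R<W_j/2$, so both maps fix $R$. If $r_j\ge1$, then $g_j$ is false. The wires leaving $g_j$ are still counted, so $R\ge W_j+\Delta_j$. The first map removes these wires from the counts and leaves 0 or 1 as digit $j$. The second map clears that digit. This proves the invariant, and at the end $R$ is twice the output.

Finally, divide all the $a_k$ by a power $2^p$ larger than each of them. The bound $|u_k|\le1$ follows by induction. □

Since $(u_k-a_k)^2=u_{k-1}^2$ for $k\ge1$, and $u_0=a_0$, summing over $k$ gives

$$\sum_{k=0}^T a_ku_k=\frac12\sum_{k=0}^Ta_k^2+\frac12u_T^2. \tag{1}$$

This suggests the following program, in unrestricted variables.

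$$\begin{array}{lll}\max&\sum_{k=0}^T a_kt_k\\ \text{subject to}&t_k+t_{k-1}\le a_k&\forall k\in\{1,\dots,T\}\\ &t_k-t_{k-1}\le a_k&\forall k\in\{1,\dots,T\}\end{array}\tag{LP1}$$

Write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$.

**Remark 3** *The vector $\mathbf u$ is feasible for (LP1). If $u_T=0$, the multipliers $u_{k-1}^+$ and $u_{k-1}^-$ show that it is optimal. By (1), LP with coefficients of both signs is therefore P-complete even when its graph is a path.*

The program (LP1) has negative coefficients and long numbers. We will remove the former with triangles, and the latter with the next lemma. We describe a matrix by a weighted bipartite graph on its rows and columns. A *value* at a column is a primal variable, and a value at a row is a dual variable. The *load* of a vertex is the weighted sum of the values of its neighbours.

**Lemma 4** *Let $a\in[0,1)$ be a multiple of $2^{-p}$, written with $p$ bits. In logarithmic space one can construct a path that starts and ends at a column, with weights in $\{1,2,3\}$ and with values that are affine functions of a parameter $v$, such that:*

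1. *The first and last edges have weight 1. The first column and first row have value $3+v$. The last row has value $3-(v+a)$ and the last column has value $3+(v+a)$.*
2. *The load of each inner vertex is an integer in $[6,14]$ that does not depend on $v$.*
3. *All values are non-negative when $|v|\le1$ and $|v+a|\le1$.*

**Proof:** Let $\kappa_0=1$. Let $\kappa_{i+1}=2\kappa_i$ if $\kappa_i\le1$, and $\kappa_{i+1}=\kappa_i/3$ otherwise. Then $\kappa_i$ is the unique number $2^e/3^f$ in $(1/3,2]$ with $e+f=i$, so it is computable in logarithmic space. No two divisions are consecutive, so $e\ge p$ when $i=2p$.

The integer $g=(2^{2p+1}+1)/3$ is an inverse of 3 modulo $2^p$. For $\kappa_i=2^e/3^f$, let $\theta_i$ be the fractional part of $2^eg^fa$. Then $\theta_0=a$ and $\theta_{2p}=0$. At a doubling, $2\theta_i-\theta_{i+1}$ is an integer. At a division, $\theta_i-3\theta_{i+1}$ is an integer. Both have absolute value at most 2. Let $\tau_0,\dots,\tau_{4p}$ be the functions

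$$\kappa_0v,\ \dots,\ \kappa_{2p}v,\quad \kappa_{2p-1}v+\theta_{2p-1},\ \dots,\ \kappa_0v+\theta_0,$$

and let $\rho_i$ be the slope of $\tau_i$. For $0\le i\le4p$ put

$$(P_i,D_i)=(\tau_i,\ v/\rho_i),\qquad (P_{4p+i},D_{4p+i})=((v+a)/\rho_i,\ \tau_i).$$

The two definitions agree at index $4p$, and the pairs lead from $(v,v)$ to $(v+a,v+a)$. For each $1\le i\le 8p$ there is $(\alpha,\beta)\in\{(1,2),(2,1),(1,3),(3,1)\}$ such that

$$E=\beta P_{i-1}-\alpha P_i\qquad\text{and}\qquad E'=\alpha D_{i-1}-\beta D_i$$

are integer constants of absolute value at most 2. Indeed, one of them is a relation between consecutive $\tau$'s, and the other vanishes because the slopes of $P_i$ and $D_i$ are reciprocal.

For step $i$, take a path column, row, column, row, column, with weights $1,\alpha,\beta,1$ and values

$$3+P_{i-1},\quad 3+D_{i-1},\quad 3-P^*,\quad 3-D_i,\quad 3+P_i.$$

Here $P^*=P_{i-1}$ if $\alpha=1$, and $P^*=P_i$ if $\beta=1$. One of the two rows has load 6 and the other has load $3(\alpha+\beta)\pm E$. The middle column has load $3(\alpha+\beta)+E'$.

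Identify the last column of each step with the first column of the next. This column has load $(3-D_i)+(3+D_i)=6$. We have proved 1 and 2. Under the assumptions of 3, all $|P_i|$ and $|D_i|$ are at most 3, since $1/3<\rho_i\le2$. □

We now define a packing program (LP2). Take the path of Lemma 4 for each $a_k$, and call its first and last columns $x_k$ and $x'_k$. The load of a row becomes its right-hand side, and the load of an inner column becomes its cost. For each $k<T$ add a variable $x''_k$ and the rows

$$x'_k+x''_k\le6,\qquad x'_k+x_{k+1}\le6,\qquad x''_k+x_{k+1}\le6. \tag{2}$$

The variables $x'_k$ with $k<T$ have cost 6. The variables $x_k$, $x''_k$ and $x'_T$ have cost 3.

**Theorem 5** *PLP in packing form is P-complete under logspace reductions even if $A$ is tridiagonal, has entries in $\{0,1,2,3\}$ and has at most two non-zero entries per row, and $\mathbf b,\mathbf c$ have entries in $\{0,\dots,14\}$. The graphs of these instances can be taken to be minors of triangle-paths.*

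**Proof:** Membership in P holds for all of LP. For hardness, define vectors $\mathbf x,\mathbf y\ge0$ for (LP2). On path $k$, use the values of Lemma 4 at $v=u_k-a_k$. This is 0 for $k=0$ and $-|u_{k-1}|$ otherwise. Put $x''_k=3-u_k$, and give the rows (2) the dual values $3-u_k^-$, $u_k^+$ and $u_k^-$.

Every row of a path is tight. The left-hand sides in (2) are $6$, $6-2u_k^-$ and $6-2u_k^+$. So $\mathbf x$ is feasible, and every row with positive dual value is tight.

The load of an inner column of a path equals its cost by definition. The load of $x_0$ is 3. For $k<T$, the loads of $x'_k$, $x''_k$ and $x_{k+1}$ are

$$(3-u_k)+(3-u_k^-)+u_k^+=6,\qquad (3-u_k^-)+u_k^-=3,\qquad u_k^++u_k^-+(3-|u_k|)=3.$$

The load of $x'_T$ is $3-u_T$. Hence, if $u_T=0$, then $A^T\mathbf y=\mathbf c$, and $\mathbf x$ is optimal by complementary slackness.

We next compute $\mathbf c^T\mathbf x$, whatever $u_T$ is. Multiply each row of path $k$ by its value at $v=0$, and add up. Since these rows are tight, Lemma 4 gives

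$$(\text{cost of the inner columns of path }k)+3x_k+(3-a_k)x'_k=B_k,$$

where $B_k$ is the same combination of the right-hand sides. Using $x'_k+x''_k=6$, $x'_k=3+u_k$ and (1), we get

$$\mathbf c^T\mathbf x=18T+\sum_k(B_k+a_kx'_k)=C+\frac{u_T^2}{2},\qquad C=18T+\sum_k\Bigl(B_k+3a_k+\frac{a_k^2}{2}\Bigr).$$

The program and the threshold $d=C+2^{1-2p}$ are computable in logarithmic space. If the circuit outputs 1, then $\mathbf x$ has value $d$. Otherwise the optimum is $C<d$.

The graph consists of disjoint triangles strung along a path, so it is a minor of a triangle-path. To make $A$ tridiagonal, number rows and columns along the construction, and insert a zero column of cost 0 after each of $x_1,\dots,x_T$. If $x'_k,x''_k,x_{k+1}$ have numbers $j,j+1,j+2$, then so do the rows (2), in the order displayed. Row $j+3$ meets columns $j+2$ and $j+4$. Every other row $i$ of a path meets columns $i$ and $i+1$. A final zero row makes the matrix square. □

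By duality, computing the optimum of a tridiagonal covering problem is P-hard as well. All weights can be removed by reversing the averaging argument of [13].

**Corollary 6** *There is a constant $w$ such that PLP is P-complete for $0/1$ matrices with $\mathbf b=\mathbf c=\mathbf 1$ in which the ones of each row lie within $w$ consecutive columns.*

**Proof:** Take (LP2) without the zero padding, and let $K=\mathrm{lcm}(1,\dots,14)$. Replace column $j$ by $Kc_j$ copies, and each row by $K^2$ copies. Copy $h$ of row $i$ contains $KA_{ij}/b_i$ cyclically consecutive copies of column $j$, starting at $h$ modulo $Kc_j$. There are enough copies, because $A_{ij}\le b_i$.

Giving each copy of column $j$ the value $x_j/K$ preserves feasibility and cost. Conversely, let $x_j$ be $K$ times the average of its copies. This preserves cost, and averaging the copies of row $i$ gives $\sum_jA_{ij}x_j\le b_i$. We may take $w=42K$. □

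On these instances the *integer* optimum is in NC, since it is a longest path in an acyclic graph with $2^w$ states per column. So the relaxation is harder than the integer program, unless P=NC.

## 3 Exact Solution for Bounded Bridge-Depth

A *comparison algorithm* is an NC algorithm that has, besides its explicit input, an unknown real vector. It can access this vector only by asking for the signs of rational linear forms in it, and it may output such forms. The next lemma is Megiddo's parametric search [20].

**Lemma 7** *Suppose a comparison algorithm with unknown $(\mathbf b,t)$ outputs the sign of $t-t^*$ for every real $t$, where $t^*$ depends on $\mathbf b$. Then a comparison algorithm with unknown $\mathbf b$ finds a form whose value at $\mathbf b$ is $t^*$.*

**Proof:** Simulate the algorithm at $(\mathbf b,t^*)$. A query $\ell(\mathbf b)+\lambda t$ with $\lambda=0$ is passed on. If $\lambda\ne0$, run a separate copy at $t=-\ell(\mathbf b)/\lambda$. Its queries are forms in $\mathbf b$, and its output determines the required sign.

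Some copy must report $t=t^*$, and we output its form. Otherwise the simulated algorithm would receive the same answers for all $t$ near $t^*$, and would wrongly output 0 there. Time, processors and lengths grow only polynomially. □

We need two further subroutines.

*Composition.* Represent a continuous piecewise linear function on $\mathbb R$ by its ordered list of pieces. The slopes are rational, and the intercepts and breakpoints are forms. If $\varphi,\psi$ are monotone, each breakpoint of $\psi\circ\varphi$ is a breakpoint of $\varphi$ or the unique preimage of a breakpoint of $\psi$. So the numbers of breakpoints at most add. The new list is found by comparing the values of $\varphi$ at its breakpoints with the breakpoints of $\psi$.

A comparison algorithm can therefore compose $n$ monotone functions along a balanced binary tree. Each form that arises is built from at most $n$ given pieces or their inverses and at most one given breakpoint, so it has polynomial length.

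*Tree evaluation.* Given rationals $\alpha_v,\lambda_v$ on a rooted tree, the recurrence

$$\xi_v=\alpha_v+\sum_{w\text{ child of }v}\lambda_w\max(0,\xi_w)$$

can be evaluated in NC by tree contraction [21]. Indeed, the maps "affine function, then truncation to an interval" are closed under composition and under adding constants. The numbers produced are values of formulas that use each input at most once, so they have polynomial length.

**Theorem 8** *For every fixed $h$, an optimal solution of a packing instance whose graph has bridge-depth at most $h$ can be found in NC.*

**Proof:** We prove a stronger statement by induction on $h$: a comparison algorithm with input $(A,\mathbf c)$ and unknown $\mathbf b\ge0$ finds a rational matrix $X$ such that $X\mathbf b$ is optimal. The case $h=0$ is empty. Components are independent, so assume that the graph $G$ is connected.

*Decomposition.* Find a tree of bridges $F$ whose removal leaves bridge-depth at most $h-1$. There are at most $n$ maximal trees of bridges, so exhaustive search to depth $h$ is in NC. No cycle contains an edge of $F$. Hence $F$ is induced, and each component of $G-V(F)$ has exactly one neighbour in $F$. Let $H_v$ be the union of the components adjacent to $v\in F$. The support of a row either lies in some $H_v\cup\{v\}$ or is an edge of $F$.

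Root $F$. Let $A_v$ be column $v$, and let $U_v=\min\{b_i/A_{iv}:A_{iv}>0\}$. For $t\in[0,U_v]$, let $f_v(t)$ be $c_vt$ plus the optimum of the program on the columns $H_v$ with right-hand side $\mathbf b-tA_v\ge0$. Let $g_v(t)$ be the optimum with $x_v=t$ when only the vertices $w$ of the subtree of $v$ and their sets $H_w$ may be non-zero. Both functions are continuous, concave and piecewise linear. Let $t_v$ be the least maximizer of $g_v$.

For a child $w$ of $v$, the largest value of $x_w$ compatible with $x_v=t$ is

$$\varphi_w(t)=\min\{(b_i-A_{iv}t)/A_{iw}:A_{iw}>0\}.$$

Since $A\ge0$, this function is non-increasing and maps $[0,U_v]$ into $[0,U_w]$. Its pieces are found by comparing the pairwise intersections of its lines. We have

$$g_v(t)=f_v(t)+\sum_{w\text{ child of }v}g_w\bigl(\min(t_w,\varphi_w(t))\bigr).$$

*Derivatives.* Let $D^+$ and $D^-$ denote right and left derivatives. Call $(t,\sigma)$, with $\sigma=\pm$, *admissible* for $v$ if $t+\sigma\eta\in[0,U_v]$ for all small $\eta\ge0$. For such a pair put $\lambda_w=D^\sigma\varphi_w(t)\le0$. If $\lambda_w<0$, then $(\varphi_w(t),-\sigma)$ is admissible for $w$. By concavity, the one-sided derivatives of $s\mapsto g_w(\min(t_w,s))$ are the positive parts of those of $g_w$. Therefore

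$$D^\sigma g_v(t)=D^\sigma f_v(t)+\sum_{w:\ \lambda_w<0}\lambda_w\max\bigl(0,\ D^{-\sigma}g_w(\varphi_w(t))\bigr). \tag{3}$$

The unknown maximizers $t_w$ do not occur in (3). This is what lets us find them all in parallel.

To evaluate (3) with unknown $(\mathbf b,t)$, compose the maps $\varphi$ along the path from $v$ to each vertex $w$ of its subtree. This gives the argument $\tau_w$ at $w$, as a form. The direction $\sigma_w$ alternates with depth. Compute all slopes $\lambda_w$, and discard the subtree of every $w$ with $\lambda_w=0$. The remaining pairs $(\tau_w,\sigma_w)$ are admissible.

For each remaining $w$, run the inductive algorithm on $H_w$ with right-hand side $\mathbf b-(\tau_w+\sigma_w\eta)A_w$. Answer a query $\ell$ by the sign of $\ell(\mathbf b-\tau_wA_w)$ or, if this is zero, by the sign of $-\sigma_w\ell(A_w)$. These answers are correct for all sufficiently small $\eta>0$. The matrix $X$ returned thus gives an optimum for all these $\eta$, and

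$$D^{\sigma_w}f_w(\tau_w)=c_w-\mathbf c_{H_w}^TXA_w.$$

This is an explicit rational. Tree evaluation now gives $D^\sigma g_v(t)$.

*Solution.* For $t\in[0,U_v]$, we have $t<t_v$ exactly when $t<U_v$ and $D^+g_v(t)>0$. We have $t>t_v$ exactly when $t>0$ and $D^-g_v(t)\le0$. Outside $[0,U_v]$ the comparison is immediate. Lemma 7 therefore gives every $t_v$ as a form, in parallel.

An optimal solution has $x_v=t_v$ at the root, and $x_w=\min(t_w,\varphi_w(x_v))$ for each child $w$ of a vertex $v$. These maps are monotone, so composition gives all the values on $F$. A last inductive call on each $H_v$, with right-hand side $\mathbf b-x_vA_v$, completes the solution.

Each level of the induction raises time, processors and lengths to a constant power, and there are $h$ levels. □

## 4 An FNCAS for Bounded Treewidth

We first treat feasibility. Let $s_1,\dots,s_m$ be rational affine functions on $\mathbb R^n$, of total length $N$, whose linear coefficients lie in $[-1,1]$. Assume that they include $x_j$ and $1-x_j$ for every $j$. Assume also that we have a rooted binary tree decomposition of constant width and logarithmic depth, with $J=N^{O(1)}$ bags. Each $s_i$ is assigned to a bag that contains its variables.

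**Lemma 9** *If some $\mathbf x^*$ satisfies all $s_i(\mathbf x^*)\ge0$, then a point with all $s_i\ge-2^{-L}$ can be found in $O(L+\log n)$ phases. Each phase is an NC computation on data of length polynomial in $N$ and $L$.*

**Proof:** For $\gamma>0$ let $K(\gamma)=\{\mathbf x:s_i(\mathbf x)+\gamma\ge0\ \forall i\}$. Let $\mu_i(\gamma)$ be the maximum of $s_i+\gamma$ on this polytope. The point $\mathbf x^*$ shows that $\mu_i(\gamma)\ge\gamma$. Call $\mathbf x$ *$\gamma$-central* if

$$r_i:=s_i(\mathbf x)+\gamma\ \ge\ \mu_i(\gamma)/(4m)\qquad\text{for all }i.$$

The origin is $\gamma$-central for $\gamma=2n$. Indeed, $s_i(0)\ge-n$, so $r_i\ge\gamma/2$. On $K(\gamma)$ we have $|x_j|\le2\gamma$, so $\mu_i(\gamma)\le r_i+2n\gamma\le(1+4n)r_i\le4mr_i$. It remains to pass, in one phase, from a $\gamma$-central point $\mathbf x$ to a $\gamma/2$-central point.

*Norms.* Let row $i$ of $B$ be the gradient of $s_i$ divided by $r_i$. Then $B$ has full column rank. For a set $S$ of variables and $\mathbf e\in\mathbb R^S$, define

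$$\|\mathbf e\|_S=\min\{\|B\mathbf g\|_2:\ \mathbf g\in\mathbb R^n,\ \mathbf g|_S=\mathbf e\}.$$

With $\Sigma=(B^TB)^{-1}$, its square is $\mathbf e^T(\Sigma_{SS})^{-1}\mathbf e$, and the minimum is attained at $\mathbf g=\Sigma_{\cdot S}(\Sigma_{SS})^{-1}\mathbf e$. Both are computable in NC. Restriction to a subset does not increase the norm. If $S$ contains the variables of $s_i$, a displacement $\mathbf e$ changes $s_i$ by at most $r_i\|\mathbf e\|_S$.

For $\mathbf y\in K(\gamma/2)\subseteq K(\gamma)$, centrality puts every entry of $B(\mathbf y-\mathbf x)$ in $[-1,4m]$. So every restriction of $\mathbf y-\mathbf x$ has norm at most $4m^2$.

*Search.* Let $\delta=1/(4m(2J+1))$. For each bag $S$, construct a grid that comes within $\delta$ of every vector of norm at most $4m^2$. To do so, diagonalize the quadratic form over the rationals, and scale the orthogonal basis by powers of two to lengths in $[1/2,1]$. Then take as coordinates the multiples of $\delta/|S|$ in $[-8m^2,8m^2]$. As $|S|$ is constant, the grid has $(mJ)^{O(1)}$ points, independently of $\gamma$.

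Call a choice of one grid point $\mathbf p_S$ per bag *valid* if:

- the choices at adjacent bags differ, on their intersection, by a vector of norm at most $2\delta$; and
- $s_i(\mathbf x+\mathbf p_S)+\gamma/2\ge-\delta r_i$ whenever $s_i$ is assigned to $S$.

For any $\mathbf y\in K(\gamma/2)$, rounding the restrictions of $\mathbf y-\mathbf x$ gives a valid choice. For each $k\le m$ in parallel, find a valid choice maximizing $s_k(\mathbf x+\mathbf p_S)+\gamma/2$ at the bag of $s_k$. Dynamic programming over the decomposition does this in NC. The maximum is at least $\mu_k(\gamma/2)-\delta r_k$.

*Gluing.* For a bag $S$ with parent $S'$, extend $(\mathbf p_{S'}-\mathbf p_S)|_{S\cap S'}$ to a vector $\mathbf g^S\in\mathbb R^n$ with $\|B\mathbf g^S\|_2\le2\delta$. Add to each $\mathbf p_S$ the restrictions of $\mathbf g^{R}$ for all non-root bags $R$ on the path from the root to $S$, including $S$. The corrected vectors agree on the intersections of adjacent bags, so they are the restrictions of a single vector $\mathbf q$. Each correction has norm at most $2J\delta$. Thus $\mathbf y^k=\mathbf x+\mathbf q$ satisfies

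$$s_i(\mathbf y^k)+\frac\gamma2\ge-\frac{r_i}{4m}\quad\forall i,\qquad s_k(\mathbf y^k)+\frac\gamma2\ge\mu_k(\gamma/2)-\frac{r_k}{4m}.$$

*Averaging.* The point $(\mathbf x+\mathbf x^*)/2$ lies in $K(\gamma/2)$ and shows that $r_i\le2\mu_i(\gamma/2)$. Hence the average $\mathbf x'$ of $\mathbf y^1,\dots,\mathbf y^m$ satisfies

$$s_i(\mathbf x')+\frac\gamma2\ge\frac{\mu_i(\gamma/2)}m-\frac{r_i}{4m}\ge\frac{\mu_i(\gamma/2)}{2m}.$$

Round its coordinates to multiples of $\gamma/(8mn)$. This changes $s_i$ by at most $\gamma/(8m)\le\mu_i(\gamma/2)/(4m)$, so the result is $\gamma/2$-central. The rounding keeps each coordinate at $O(L+\log m)$ bits. □

If no $\mathbf x^*$ is promised, we run the same procedure and report failure as soon as some $r_i\le0$ or no valid choice exists. Failure then proves that the system is infeasible.

**Theorem 10** *For every fixed $w$, packing instances whose graph has treewidth at most $w$ have an FNCAS.*

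**Proof:** Delete the variables that occur in a row with $b_i=0$, and delete those rows. Scale the variables so that the largest feasible value of each is 1, and scale the rows so that $\mathbf b=\mathbf 1$. The entries of $A$ now lie in $[0,1]$. The case $\mathbf c=0$ is trivial, so scale $\mathbf c$ to have sum 1. The optimum then lies in $[1/n,1]$.

A binary tree decomposition of constant width and logarithmic depth can be found in NC [3]. Assign each variable to one bag containing it. For each bag $S$ introduce a variable $z_S$. Given $d\in[0,1]$, consider the system consisting of $A\mathbf x\le\mathbf 1$, the bounds $0\le x_j,z_S\le1$, and

$$z_S\le\sum_{R\text{ child of }S}z_R+\sum_{j\text{ assigned to }S}c_jx_j,\qquad z_{\rm root}\ge d.$$

It is feasible exactly when the optimum is at least $d$. Each bag grows by at most three variables, so Lemma 9 applies.

Suppose a point violates each inequality by at most $\gamma$. Then $\mathbf c^T\mathbf x\ge d-(J+1)\gamma$. Replace its negative coordinates by zero and divide by $1+(n+1)\gamma$. The result is a feasible packing of value at least $d-(J+n+2)\gamma$.

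Take $\gamma\le\epsilon/(2n(J+n+2))$. For each $d$ we either find a solution of value at least $d-\epsilon/(2n)$, or learn that $d$ exceeds the optimum. Binary search down to an interval of length $\epsilon/(2n)$ loses at most $\epsilon/n$, which is at most $\epsilon$ times the optimum.

There are $O(\log^2(N/\epsilon))$ phases in all. The factor polynomial in $\log1/\epsilon$ in the number of processors can be moved into the running time. □

## 5 The Hardness of Approximating Planar Packing Problems

We start with a system of inequalities, of quasi-polynomial size, obtained by the low-degree technique of [10, 11].

Name the gates and the two constants by distinct points of $\{0,1\}^\ell$, where $\ell=O(\log M)$. Choose a prime $q$ with $4\ell M\le q\le8\ell M$. Let $V_k$ be the multilinear polynomial over $\mathbb F_q$ that gives the values of the constants and of $g_1,\dots,g_k$ at their names, and is zero at the other Boolean points. Let $\chi_k$ be the multilinear indicator of $g_k$. If $g_k$ has inputs $g',g''$, then

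$$V_k(z)=V_{k-1}(z)+\chi_k(z)(1-V_{k-1}(g'))(1-V_{k-1}(g'')).$$

Introduce a variable $X(k,z,e)\in[0,1]$ for each claim "$V_k(z)=e$". Require $X(0,z,V_0(z))\ge1$ for all $z$, and $X(M,g_M,1)\le1/2$. For $k\ge1$ and $z\in\mathbb F_q^\ell$, let $\Gamma$ be the curve of degree at most 2 with $\Gamma(0)=z$, $\Gamma(1)=g'$ and $\Gamma(2)=g''$. For every univariate polynomial $h$ of degree at most $2\ell$, require

$$X\bigl(k,\ z,\ h(0)+\chi_k(z)(1-h(1))(1-h(2))\bigr)\ \ge\ \frac1q\sum_{t\in\mathbb F_q}X(k-1,\Gamma(t),h(t)).$$

The system has size $2^{O(\log^2M)}$ and can be written in polylogarithmic space.

**Lemma 11** *If the circuit outputs 0, the system is feasible. If it outputs 1, every assignment violates some inequality by at least $1/(2M+4)$.*

**Proof:** In the first case, give true claims the value 1, and false claims at level $k$ the value $2\ell k/q\le1/2$. If $h$ leads to a false claim, then $h\ne V_{k-1}\circ\Gamma$. The two agree in at most $2\ell$ points, so the average on the right is at most $2\ell/q+2\ell(k-1)/q$.

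In the second case, suppose all violations are at most $\eta$. Taking $h=V_{k-1}\circ\Gamma$ shows by induction that true claims at level $k$ have value at least $1-(k+1)\eta$. Hence $1-(M+1)\eta\le1/2+\eta$. □

**Theorem 12** *Packing instances with a planar graph have no FNCAS unless P $\subseteq$ polyL.*

**Proof:** Write the system as $I$ inequalities $\sum_j\lambda_{ij}X_j\le\nu_i$ in $J$ variables from $[0,1]$. We have $\lambda_{ij}\le1$, $\sum_j|\lambda_{ij}|\le2$ and $\nu_i\ge-1$.

Take an $I\times J$ array of square cells. Put a variable at the centre of each cell and at the midpoint of each side, with neighbouring cells sharing their common side. If cell $(i,j)$ has top $x$, bottom $x'$, left $s$, right $s'$ and centre $z$, impose

$$x+s+z\le5,\qquad x'+s+z\le5,\qquad(1-\lambda_{ij})x+s'+z\le5.$$

Each row involves only the centre and two adjacent sides, so the graph is planar. Impose $s\le2$ on the left boundary. As in [24], the objective rewards tightness: it is the sum of the left-hand sides of all these rows. It is at most $d=15IJ+2I$. Finally, impose $x\le1$ on the top boundary, and $s'\le2+\nu_i$ at the right end of line $i$.

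If the three rows of a cell have slacks $e_1,e_2,e_3$, then

$$x'=x+e_1-e_2,\qquad s'=s+\lambda_{ij}x+e_1-e_3.$$

Suppose the system has a solution. Place it on the top boundary and propagate it with zero slacks. Then $0\le s\le4$ and $z\ge0$ in every cell, so we obtain a packing of value $d$.

Conversely, take a packing of value $d-\delta$, and let $X$ be its top boundary. The slacks of the rewarded rows sum to $\delta$. So the top and bottom variables in column $j$ of the array stay within $\delta$ of $X_j$, and the right end of line $i$ is within $3\delta$ of $2+\sum_j\lambda_{ij}X_j$. Thus $X$ violates no inequality by more than $3\delta$.

By Lemma 11, the optimum is $d$ if the circuit outputs 0, and at most $d-1/(6M+12)$ otherwise. An FNCAS separates these cases with $\log N$ and $\log1/\epsilon$ both $O(\log^2M)$. Polylogarithmic parallel time on quasi-polynomially many processors can be simulated in polylogarithmic space, so CVP would be in polyL. □

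Fact 1 and Theorems 5, 8, 10 and 12 give the classification.

**Theorem 13** *Let $\mathcal G$ be a fixed minor-closed class of graphs.*

1. *If $\mathcal G$ misses some triangle-path, PLP($\mathcal G$) can be solved exactly in NC. Otherwise it is P-complete.*
2. *If $\mathcal G$ misses some planar graph, PLP($\mathcal G$) has an FNCAS. Otherwise it has none, unless P $\subseteq$ polyL.*

## 6 Conclusions

The P-completeness of PLP needs only three diagonals and a fixed set of small coefficients, while two diagonals can be solved in NC. On matrices of bounded treewidth the hardness comes entirely from precision, since Theorem 10 computes polylogarithmically many bits of the optimum in NC. By duality, the classification also applies to the optimum value of covering problems, with the graph defined on the rows.

The reduction of Section 5 has quasi-polynomial size, which is why Theorem 12 assumes more than P$\ne$NC. The exponents in Theorems 8 and 10 grow with the bridge-depth and the treewidth, and we do not know whether this is necessary.
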